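# Natural-Gradient Evolution Strategies Can Fail on Strongly Convex Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Natural-gradient evolution strategies minimize a function by ranking samples from a Gaussian and refitting its mean and covariance. Their common continuous-time limit is the information-geometric optimization (IGO) flow. To our knowledge, it has been open whether this flow, with a full covariance matrix and suitable rank weights, finds the minimum of every convex function. We show that it does not. Following Asad et al. (2025), we write each step as a tilt that is linear in an advantage, followed by a forward-KL projection. For truncation selection, we construct a convex counterexample for all step-sizes, even when the elite fraction is exponentially small in the dimension $d$. For smooth rank weights and large $d$, we give an explicit strongly convex function on which an open set of initial Gaussians collapses onto a non-optimal point. On the same function, the finite-population algorithm with small step-sizes needs $e^{\Omega(d)}$ evaluations to reach accuracy $1/d$. The last two results persist when the covariance is learned up to $\sqrt d/\ln^2 d$ times more slowly than the mean.

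## 1 INTRODUCTION

Natural evolution strategies (Wierstra et al., 2014), the cross-entropy method (de Boer et al., 2005) and the rank-$\mu$ update of CMA-ES (Hansen et al., 2003) are standard tools for policy search and black-box optimization. Ollivier et al. (2017) unified these methods through the IGO flow. They proved that, under truncation selection, the flow monotonically improves a quantile of the objective. Monotone improvement does not identify the limit, and existing convergence results need additional structure. They concern (i) quadratic objectives (Akimoto, 2012), (ii) isotropic or boundedly conditioned Gaussians (Akimoto et al., 2012, 2022), or (iii) scaling-invariant objectives and neighbourhoods of nondegenerate minima (Touré et al., 2023; Gissler, 2026).

The familiar failures have familiar remedies. Variance collapse on a slope is avoided by strong selection and small steps. Stalling on a ridge is addressed by adapting the full covariance. This leaves a basic question: *with both remedies in place, does the rank-based natural gradient minimize every convex function?*

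We approach this question through softmax policy mirror ascent (SPMA) (Asad et al., 2025), a refinement of the method of Vaswani et al. (2021). SPMA multiplies the current distribution by $1+\eta A$, where $A$ is an advantage, and then projects in forward KL. Its variant with pairwise, gap-dependent step-sizes uses only comparisons and converges super-linearly when no projection is needed. We compute what the projection onto Gaussians does to such a tilt, and use the result to answer the question negatively.

**Contribution 1**: In Section 3.3, we consider truncation selection with any elite fraction $q\in[e^{-(d-1)/64},1/2]$. For all step-sizes, we construct a convex function on which the exact update converges to a non-optimal point.

**Contribution 2**: For smooth rank weights, we give an explicit strongly convex function on which the failure is stable. It occurs from an open set of means and full covariance matrices, and the function does not depend on the weights.

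**Contribution 3**: In Section 4, we show that sampling noise does not rescue the method. For any population size and sufficiently small step-sizes, it needs exponentially many evaluations with high probability.

Our results concern the natural-gradient update itself. They do not cover CMA-ES with evolution paths and its default parameters.

## 2 PROBLEM FORMULATION

We minimize a convex function $f:\mathbb R^d\to\mathbb R$ with minimum value $f^*$. We write $x=(x_1,x_\perp)$, and $\mathbf e$ denotes the first basis vector. The notation $\|\cdot\|$ is the Euclidean norm for vectors and the operator norm for matrices.

A *selection function* is a non-increasing $\omega:[0,1]\to[0,\infty)$ with integral $1$. Given a density $p$, the *advantage* of a point is
$$A(x):=\omega\Big(\Pr_{x'\sim p}[f(x')<f(x)]\Big)-1 .$$
In all instances below, $\mathbb E_p[A]=0$. We consider two kinds of selection:

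- *Truncation selection* with elite fraction $q$ is $\omega(s)=\mathbb 1[s\le q]/q$.
- For $B\ge1$, a selection function is *$B$-regular* if it is $C^2$, $|\omega'|\le B$, $|\omega''|\le B$ and $\omega(0)-\omega(1)\ge1/B$.

Every non-constant $C^2$ selection function is $B$-regular for some $B$.

## 3 RANK-BASED MIRROR ASCENT: EXACT UPDATES

### 3.1 Unconstrained Setting

The SPMA update is
$$p_{t+1}(x)=p_t(x)\,(1+\eta A_t(x)), \tag{1}$$
which is a density for every $\eta\in[0,1]$. Asad et al. (2025) also consider giving each pair of actions a step-size equal to the inverse of its reward gap. With reward $-f$, this yields $\eta=1$ and $A_t(x)=\mathbb E_{x'\sim p_t}\operatorname{sign}(f(x')-f(x))$. In the absence of ties, this is the regular selection function $\omega(s)=2(1-s)$.

In this case $p_{t+1}$ is the law of the better of two samples from $p_t$, so the probability of $\{f>f^*+\epsilon\}$ is squared at every step. Any failure of the Gaussian version must therefore come from the projection.

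### 3.2 Gaussian Setting

Gaussians form a log-linear family, so forward-KL projection onto them matches moments. Since the tilt in Eq. (1) is linear, the update is determined by two linear functionals of the advantage. For $x\sim\mathcal N(m,\Sigma)$, define
$$g:=\mathbb E[A(x)(x-m)],\qquad H:=\mathbb E\big[A(x)\big((x-m)(x-m)^\top-\Sigma\big)\big].$$
For step-sizes $0<\beta\le\alpha\le1$ and $\zeta\in[0,\beta]$, we study
$$m_{t+1}=m_t+\alpha g_t,\qquad \Sigma_{t+1}=\Sigma_t+\beta H_t-\zeta\, g_tg_t^\top, \tag{2}$$
and the flow
$$\dot m=\alpha g,\qquad\dot\Sigma=\beta H. \tag{3}$$

Projecting Eq. (1) gives Eq. (2) with $\alpha=\beta=\eta$ and $\zeta=\eta^2$. Projecting the mean and the covariance separately gives the rank-$\mu$ update, $\zeta=0$. The choice $\zeta=\beta$ is the smoothed cross-entropy method. Eq. (3) with $\alpha=\beta$ is the Gaussian IGO flow. These maximum-likelihood interpretations are due to Ollivier et al. (2017) and Akimoto and Ollivier (2013).

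### 3.3 Theoretical Results

We begin with truncation selection.

**Theorem 1.** *Let $q\in(0,1/2]$ and $d\ge1+64\ln(1/q)$. For all $\alpha,\beta,\zeta$ as above, there is a convex Lipschitz function $f$ with a minimizer of norm at most $4\alpha/\beta$ for which the following holds. Started at $\mathcal N(0,I)$, Eq. (2) with truncation selection satisfies $\Sigma_t\to0$ and $m_t\to m_\infty$, where $f(m_\infty)>f^*$. There is also such a function for a trajectory of Eq. (3) started at $\mathcal N(0,I)$.*

The proof is in Appendix A. By affine equivariance, every initial Gaussian has such a counterexample. For equal step-sizes, the missed minimizer is within four standard deviations of the initial mean.

Theorem 1 concerns a single trajectory. We next construct a stable failure. Let
$$\kappa:=\frac\beta\alpha,\quad \ell:=\ln d,\quad M:=\frac{2\ell}{\kappa},\quad\rho:=\sqrt{d+M^2},\quad\theta:=\frac{M-\ell}{\rho},\quad\theta':=\frac{M-\ell/2}{\rho},$$
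and define
$$\begin{aligned}
f_0(x)&:=\|x\|+\theta x_1,\\
f_1(x)&:=\theta x_1+\max\{\langle v,x\rangle:\|v\|\le1,\ v_1\le-\theta'\},\\
f(x)&:=f_1(x)+f_0(x)^2 .
\end{aligned}\tag{4}$$
We describe a state $(m,\Sigma)$ by its scale, shape and offset,
$$\sigma:=\sqrt{\operatorname{tr}\Sigma/d},\qquad S:=\Sigma/\sigma^2,\qquad u:=m/\sigma+M\mathbf e .$$
For $j\in\{1,2\}$, let $\mathcal R_j$ be the open set of states with $\|S-I\|<j/20$ and $\|u\|<j\ell/5$.

**Theorem 2.** *For every $B$ there are $c>0$ and $d_0$ such that the following holds whenever $\omega$ is $B$-regular, $d\ge d_0$ and $\ln^2d/\sqrt d\le\kappa\le1$. The function $f$ in Eq. (4) is $1$-strongly convex, its minimizer has norm at most $1$, and $f(0)\ge f^*+1/d$. From every initial state in $\mathcal R_1$, the iterates of Eq. (2) and all solutions of Eq. (3) stay in $\mathcal R_2$ and satisfy*
$$\sigma_t\le3\sigma_0\exp\big(-c\beta t/\sqrt d\big). \tag{5}$$
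*In particular, $\Sigma_t\to0$ and $m_t$ converges to the non-optimal point $0$.*

The proof is in Appendix B. For the IGO flow, $\mathcal R_1$ contains $\mathcal N(-2\ln d\cdot\mathbf e,\,I)$. The minimizer is then at distance $O(\ln d)$ from the centre of a sample cloud of radius about $\sqrt d$.

The intuition is as follows. The samples lie in a cone on which $f$ ranks points exactly as $f_0$ does. At scale $\sigma$, the relevant sublevel sets of $f_0$ are nearly balls centred at $-\sigma(M-\ell)\mathbf e$. The projection shrinks all variances at the same rate and moves the mean towards this centre. However, the centre recedes as $\sigma$ shrinks, so the mean stays about $\ell$ standard deviations behind it. The samples therefore almost never reach the front halves of the balls. The function $f_1$ opens up those halves into a descent cone.

## 4 HANDLING FINITE POPULATIONS

In practice, $g$ and $H$ are estimated from $\lambda\ge2$ ranked samples, using weights $w_1\ge\dots\ge w_\lambda\ge0$ that sum to $1$.

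> **Algorithm 1: Rank-$\mu$ natural-gradient evolution strategy**
>
> **Input**: $m_0$, $\Sigma_0$, weights $w$, step-sizes $\alpha,\beta$
>
> **For** $t=0,1,2,\dots$
> 1. Draw $\lambda$ independent points from $\mathcal N(m_t,\Sigma_t)$.
> 2. Sort them so that $f(x^{(1)})\le\dots\le f(x^{(\lambda)})$.
> 3. $m_{t+1}=m_t+\alpha\hat g_t$, where $\hat g_t=\sum_iw_i(x^{(i)}-m_t)$.
> 4. $\Sigma_{t+1}=\Sigma_t+\beta\hat H_t$, where $\hat H_t=\sum_iw_i\big((x^{(i)}-m_t)(x^{(i)}-m_t)^\top-\Sigma_t\big)$.

Suppose that ties have probability zero, as is the case for Eq. (4). A sample at quantile $s$ is then beaten by a $\mathrm{Binomial}(\lambda-1,s)$ number of the other samples. Hence $\hat g_t$ and $\hat H_t$ are exactly unbiased for $g_t$ and $H_t$ under the selection function
$$\omega(s)=\sum_{i=1}^\lambda\bar w_i\binom{\lambda-1}{i-1}s^{i-1}(1-s)^{\lambda-i},\qquad\bar w_i:=\lambda w_i . \tag{6}$$
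Because the update is linear in these estimates, Algorithm 1 is Eq. (2) with $\zeta=0$ plus martingale noise.

### 4.1 Comparison to Existing Results

**Comparison to collapse on slopes**: Refitting the covariance around the elite mean causes premature convergence even on linear functions (Hansen, 2006). Small IGO steps with $q<1/2$ avoid this problem (Ollivier et al., 2017). Variance growth on linear functions is also the main hypothesis in the convergence analysis of Akimoto et al. (2012). Our counterexamples apply to selection functions that pass this test.

**Comparison to stalling on ridges**: Isotropic strategies can stall on sharp ridges (Arnold and MacLeod, 2008), along which they cannot stretch. Algorithm 1 is free to stretch. On Eq. (4), its own update keeps it close to isotropic.

**Comparison to Nelder–Mead**: McKinnon (1998) constructed strictly convex functions on which the Nelder–Mead simplex contracts repeatedly onto a non-optimal point. Theorem 1 borrows his plan of designing the objective around a repeated contraction. Theorems 2 and 3 also require the contraction to withstand perturbations of the full covariance matrix.

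### 4.2 Theoretical Guarantee

**Assumption 1** (*Regular weights*). $\bar w_1-\bar w_\lambda\ge1/B$, and for all admissible $i$, $|\bar w_{i+1}-\bar w_i|\le B/\lambda$ and $|\bar w_{i+1}-2\bar w_i+\bar w_{i-1}|\le B/\lambda^2$.

Every fixed non-constant weight vector satisfies this assumption for some $B$. Weights obtained by discretizing a regular selection function, such as linearly decreasing weights, satisfy it with $B$ independent of $\lambda$.

**Theorem 3.** *For every $B$ there are $c>0$ and $d_0$ such that the following holds. Suppose Assumption 1 holds, $d\ge d_0$, $\ln^2d/\sqrt d\le\kappa\le1$ and $\alpha\le\min\{1,c\sqrt\lambda\,d^{-3/2}\}$. Run Algorithm 1 on the function in Eq. (4) from any state in $\mathcal R_1$. With probability at least $1-e^{-cd}$,*

1. *each of the first $e^{cd}$ evaluated points has value at least $f^*+1/d$, and*
2. *for all $t\le e^{cd}$, $f(m_t)\ge f^*+1/d$ and Eq. (5) holds.*

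The proof is in Appendix C. For a fixed population and a single step-size $\alpha=\beta$, the theorem covers every step-size below $cd^{-3/2}$. For $\lambda\ge d^3/c^2$, it covers every $\alpha\le1$.

## 5 DISCUSSION

We showed that projecting a rank-based SPMA step onto Gaussians can turn super-linear convergence into convergence to the wrong point. In particular, no fixed truncation rule and no fixed non-constant $C^2$ selection function makes the Gaussian IGO flow converge on all convex functions in all dimensions.

The results have four limitations:

- The objectives are nonsmooth at the limit point.
- The threshold $d_0$ is large, and we have not optimized it.
- Theorem 3 bounds the running time from below and does not exclude eventual escape.
- Theorems 2 and 3 require $\beta/\alpha\ge\ln^2d/\sqrt d$.

Default CMA-ES uses a smaller ratio, together with evolution paths and step-size control. Our results show that some departure from the plain natural gradient is necessary. We do not determine whether these particular departures are sufficient.

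## References

Akimoto, Y. (2012). Analysis of a natural gradient algorithm on monotonic convex-quadratic-composite functions. In *GECCO*.

Akimoto, Y., Auger, A., Glasmachers, T., and Morinaga, D. (2022). Global linear convergence of evolution strategies on more than smooth strongly convex functions. *SIAM Journal on Optimization*, 32(2).

Akimoto, Y., Auger, A., and Hansen, N. (2012). Convergence of the continuous time trajectories of isotropic evolution strategies on monotonic $C^2$-composite functions. In *PPSN*.

Akimoto, Y. and Ollivier, Y. (2013). Objective improvement in information-geometric optimization. In *FOGA*.

Arnold, D. V. and MacLeod, A. (2008). Step length adaptation on ridge functions. *Evolutionary Computation*, 16(2).

Asad, R., Babanezhad, R., Laradji, I., Le Roux, N., and Vaswani, S. (2025). Fast convergence of softmax policy mirror ascent. In *AISTATS*. arXiv:2411.12042.

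Borkar, V. S. (2008). *Stochastic Approximation: A Dynamical Systems Viewpoint*. Cambridge University Press.

de Boer, P.-T., Kroese, D. P., Mannor, S., and Rubinstein, R. Y. (2005). A tutorial on the cross-entropy method. *Annals of Operations Research*, 134.

Gissler, A. (2026). Linear convergence of evolution strategies to local minima by coupling with quadratic models. arXiv:2611.32263.

Hansen, N. (2006). The CMA evolution strategy: A comparing review. In *Towards a New Evolutionary Computation*. Springer.

Hansen, N., Müller, S. D., and Koumoutsakos, P. (2003). Reducing the time complexity of the derandomized evolution strategy with covariance matrix adaptation (CMA-ES). *Evolutionary Computation*, 11(1).

McKinnon, K. I. M. (1998). Convergence of the Nelder–Mead simplex method to a nonstationary point. *SIAM Journal on Optimization*, 9(1).

Ollivier, Y., Arnold, L., Auger, A., and Hansen, N. (2017). Information-geometric optimization algorithms: A unifying picture via invariance principles. *Journal of Machine Learning Research*, 18.

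Touré, C., Auger, A., and Hansen, N. (2023). Global linear convergence of evolution strategies with recombination on scaling-invariant functions. *Journal of Global Optimization*, 86(1).

Vaswani, S., Bachem, O., Totaro, S., Müller, R., Garg, S., Geist, M., Machado, M. C., Castro, P. S., and Le Roux, N. (2021). A general class of surrogate functions for stable and efficient reinforcement learning. arXiv:2108.05828.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Wierstra, D., Schaul, T., Glasmachers, T., Sun, Y., Peters, J., and Schmidhuber, J. (2014). Natural evolution strategies. *Journal of Machine Learning Research*, 15.

---

# Supplementary Material

## Organization of the Appendix

- A: Truncation Selection Proof
- B: Regular Selection Proofs
- C: Finite Population Proofs

## A Truncation Selection Proof

*Proof of Theorem 1.* We first find an unbounded convex elite set that shrinks all variances equally. Let $z\sim\mathcal N(0,I)$, and let $\varphi$ and $\Phi$ be the standard normal density and distribution function. For $a\ge1$ and $\varepsilon\ge0$, define
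$$K:=\{z:\ z_1\ge-a,\ \|z_\perp\|\le r+\varepsilon(z_1+a)\},$$
where $r>0$ is chosen so that $\Pr[z\in K]=q$.

This probability is jointly continuous in $(a,\varepsilon,r)$ and strictly increasing in $r$. It vanishes at $r=\varepsilon=0$ and tends to $\Phi(a)>q$ as $r\to\infty$. Hence, for $a$ in a compact interval and $\varepsilon$ small, $r$ exists, is unique, and is continuous in $(a,\varepsilon)$. By rotational symmetry,
$$\mathbb E[z\mid K]=\mu\,\mathbf e,\qquad\mathbb E[zz^\top\mid K]=I-\operatorname{diag}(h_1,h_2,\dots,h_2),$$
where $\mu,h_1,h_2$ are continuous in $(a,\varepsilon)$.

When $\varepsilon=0$, $K$ is a product set. Thus $\mu=\varphi(a)/\Phi(a)$, $h_1=a\mu$ and $h_2>0$. With $n=d-1$ and $s>0$, Jensen's inequality gives
$$e^{-sn(1-h_2)}\le\mathbb E\big[e^{-s\|z_\perp\|^2}\mid K\big]\le(1+2s)^{-n/2}/q .$$
Using $\ln(1+2s)\ge2s-2s^2$ and $s=h_2/2$, we obtain $\ln(1/q)\ge nh_2^2/4$. Therefore $h_2\le1/4$.

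Let $J(a,\varepsilon):=h_1+(\zeta/\beta)\mu^2-h_2$. Since $\varphi(1)/\Phi(1)>0.28$, we have $J(1,0)>0$. As $a\to\infty$ with $\varepsilon=0$, both $h_1$ and $\mu$ tend to $0$, while $h_2$ has a positive limit. Hence $J(\bar a,0)<0$ for some $\bar a$.

Fix $\varepsilon>0$ small enough that both signs persist, and that $0<\mu\le\frac32h_1$ for all $a\in[1,\bar a]$. By the intermediate value theorem, we can choose $a\in[1,\bar a]$ with $J(a,\varepsilon)=0$. Then $0<h_1\le h_2<1$. With elite set $K$, Eq. (2) maps $\mathcal N(0,I)$ to
$$\mathcal N(\alpha\mu\,\mathbf e,\ \vartheta^2I),\qquad\vartheta:=\sqrt{1-\beta h_2}\in(0,1).$$

We now construct the objective. Let $b:=\alpha\mu/(1-\vartheta)$, so that $b\le2\alpha\mu/(\beta h_2)\le3\alpha/\beta$. Define
$$\tilde f(x):=\max\left\{\frac{b-x_1}{b+a},\ \frac{\|x_\perp\|+\varepsilon(b-x_1)}{r+\varepsilon(b+a)}\right\},\qquad f(x):=\max\big\{\tilde f(x),\ \tilde f((b+1)\mathbf e)\big\}.$$
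The function $f$ is convex and Lipschitz. It is minimized at $(b+1)\mathbf e$, and $f^*<0=f(b\,\mathbf e)$.

The function $\tilde f$ is positively homogeneous about $b\,\mathbf e$, and $\{\tilde f\le1\}=K$. Thus, for every $y>0$, the homothety with centre $b\,\mathbf e$ and ratio $y$ maps $K$ to $\{f\le y\}$. It also maps $\mathcal N(0,I)$ to
$$P_y:=\mathcal N\big(b(1-y)\mathbf e,\ y^2I\big).$$
The elite set of $P_y$ is therefore $\{f\le y\}$. Since Eq. (2) maps $P_1$ to $P_\vartheta$, affine equivariance shows that it maps $P_y$ to $P_{\vartheta y}$. The iterates are $P_{\vartheta^t}$, which collapse onto $b\,\mathbf e$.

For the flow, take $\zeta=0$ and $b:=2\alpha\mu/(\beta h_2)$. At $P_y$ we have $g=y\mu\,\mathbf e$ and $H=-y^2h_2I$. Hence $y(t)=e^{-\beta h_2t/2}$ gives a solution of Eq. (3). ∎

## B Regular Selection Proofs

From now on, $f$ is the function in Eq. (4), $\ell^2/\sqrt d\le\kappa\le1$, and $d$ is sufficiently large in terms of $B$. The constants $c,C>0$ depend only on $B$ and may change from line to line. The notation $O(\cdot)$ hides absolute constants only. With $\delta:=\theta'-\theta=\ell/(2\rho)$, we have
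$$0<\theta<\theta'\le\frac M{\sqrt d}\le\frac2\ell\le\frac16,\qquad d\le\rho^2\le2d,\qquad\delta\le\frac14,\qquad\kappa M=2\ell . \tag{7}$$

We repeatedly use Gaussian concentration. If $\psi$ is $L$-Lipschitz and $x\sim\mathcal N(m,\Sigma)$, then $\operatorname{Var}\psi(x)\le L^2\|\Sigma\|$ and $\Pr[\psi(x)-\mathbb E\psi(x)\ge y]\le\exp(-y^2/(2L^2\|\Sigma\|))$.

### B.1 The Objective

**Lemma 1.** *Let $\mathcal C:=\{x:x_1\le-\theta'\|x\|\}$.*

1. *On $\mathcal C$, $f=f_0+f_0^2$. Everywhere, $f_1(x)\ge\frac12\|x_\perp\|-\delta x_1$.*
2. *The function $f$ is $1$-strongly convex, $f(0)=0$, $f^*\le-1/d$, and the minimizer has norm at most $1$.*
3. *If $(m,\Sigma)\in\mathcal R_2$ and $x\sim\mathcal N(m,\Sigma)$, then $f(m)\ge0$, $\Pr[x\notin\mathcal C]\le d^{-4}$ and $\Pr[f(x)<0]\le e^{-cd}$.*

*Proof.* (1) For nonzero $x\in\mathcal C$, the vector $v=x/\|x\|$ is feasible in Eq. (4), so $f_1(x)=f_0(x)$. For the lower bound, take $v_1=-\theta'$ and $v_\perp$ of length $1/2$ in the direction of $x_\perp$.

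(2) The function $f_1$ is convex, and $f_0^2$ is $C^1$. Let $x\ne0$, let $v$ be a unit vector, and put $s=\langle v,x\rangle/\|x\|$. Then
$$\tfrac12v^\top\nabla^2(f_0^2)(x)\,v=(s+\theta v_1)^2+\frac{f_0(x)}{\|x\|}(1-s^2)\ge1-3\theta\ge\tfrac12 .$$
This proves strong convexity. For $y>0$, $f(y\,\mathbf e)=-\delta y+(1+\theta)^2y^2$. Hence $f^*\le-\delta^2/16\le-\ell^2/(128d)\le-1/d$. Finally, $f(x)\ge-\delta\|x\|+\|x\|^2/4$, so the minimizer has norm at most $4\delta\le1$.

(3) In $\mathcal R_2$ we have $m_1<0$, so $f(m)\ge f_1(m)\ge0$. Also, $\{f<0\}\subseteq\{f_1<0\}$. Since $\mathcal C$ and $\{f_1<0\}$ are cones, we may assume $\sigma=1$. Then $\mathbb E\|x\|^2=d+\|m\|^2$, and
$$\Big|\sqrt{d+\|m\|^2}-\rho\Big|\le\|u\|\le\ell . \tag{8}$$
The $2$-Lipschitz function $x_1+\theta'\|x\|$ therefore has mean at most
$$-M+\tfrac25\ell+\theta'(\rho+\ell)\le-\ell/10+2 .$$
It is positive with probability at most $e^{-c\ell^2}\le d^{-4}$.

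If $f_1(x)<0$, then $\|x_\perp\|<x_1/2$. This forces $\|x_\perp\|\le\sqrt d/2$ or $x_1\ge\sqrt d$. Both events have exponentially small probability, because $\mathbb E\|x_\perp\|^2\ge0.9(d-1)$ and $m_1<0$. ∎

### B.2 The Projected Tilt

**Lemma 2.** *Fix $\tau_0\in(0,1)$, let $\omega$ be $B$-regular, and let $d$ be large in terms of $B$ and $\tau_0$. For every state in $\mathcal R_2$ there is $h\in[c/\sqrt d,\ C/\sqrt d]$ such that*
$$\big\|g/\sigma+hS(u-\ell\mathbf e)\big\|\le\tau_0h\ell,\qquad\big\|H/\sigma^2+hS^2\big\|\le\tau_0h. \tag{9}$$
*The second bound also holds with $H-(\zeta/\beta)gg^\top$ in place of $H$.*

*Proof.* **Step 1: replacing $f$ by $f_0$.** Let $A_0$ be the advantage for the objective $f_0$. By Lemma 1, $f$ and $f_0$ rank the points of $\mathcal C$ identically. Thus $|A-A_0|\le Bd^{-4}$ on $\mathcal C$. Since $|A-A_0|\le B$ everywhere, $\|A-A_0\|_{L^2}\le C/d^2$.

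By Cauchy–Schwarz in each direction, replacing $A$ by $A_0$ changes $g/\sigma$ and $H/\sigma^2$ by at most $C/d^2$ in norm. It therefore suffices to work with $A_0$. As $f_0$ is homogeneous, we may assume $\sigma=1$, so that $\Sigma=S$.

**Step 2: smoothness of the advantage.** Let $p$ be the density of $\mathcal N(m,S)$. Define $K_t:=\{\ln f_0\le t\}$ and $F(t):=\Pr[x\in K_t]$. By homogeneity,
$$F(t+s)=\int_{K_t}e^{ds}p(e^sx)\,dx .$$
Differentiating in $s$ at $0$ shows that $F$ is smooth, with
$$F'(t)=\mathbb E[\mathbb 1_{K_t}L],\qquad F''(t)=\mathbb E\big[\mathbb 1_{K_t}\big(L^2-x^\top S^{-1}(2x-m)\big)\big],$$
where $L:=d-x^\top S^{-1}(x-m)$. We have $\mathbb E L^2=2d+m^\top S^{-1}m\le3d$ and $\mathbb E\|x\|^2\le2d$. Hence $0\le F'\le C\sqrt d$ and $|F''|\le Cd$.

Writing $\Omega:=\omega\circ F$, we obtain $A_0=\Omega(\ln f_0)-1$, where
$$0\le-\Omega'\le C\sqrt d,\qquad|\Omega''|\le Cd .$$

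**Step 3: the two moments.** Define
$$k(x):=\frac{-\Omega'(\ln f_0(x))}{\|x\|f_0(x)},\qquad n(x):=x+\theta\|x\|\mathbf e,\qquad h:=\mathbb E\,k(x).$$
Since $f_0\ge\|x\|/2$, we have $0\le k\le C\sqrt d/\|x\|^2$. Away from the origin,
$$\nabla A_0=-k\,n,\qquad\nabla^2A_0=-kI+k\frac{xx^\top}{\|x\|^2}+(\Omega''-\Omega')\frac{nn^\top}{\|x\|^2f_0^2}.$$
The singularities at the origin have order $\|x\|^{-1}$ and $\|x\|^{-2}$, so these are also the weak derivatives. Gaussian integration by parts gives
$$g=S\,\mathbb E[\nabla A_0],\qquad H=S\,\mathbb E[\nabla^2A_0]\,S .$$

We need two moment bounds. First, $\|x\|^2\ge0.9\|S^{-1/2}x\|^2$, and a noncentral chi-square variable stochastically dominates the central one. Therefore
$$\mathbb E\|x\|^{-8}\le\frac{C}{(d-2)(d-4)(d-6)(d-8)}\le\frac C{d^4},\qquad h\le\|k\|_{L^2}\le\frac C{\sqrt d}.$$
Second, since $m+\theta\rho\,\mathbf e=u-\ell\mathbf e$, we can write
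$$n=u-\ell\mathbf e+\xi,\qquad\xi:=(x-m)+\theta(\|x\|-\rho)\mathbf e .$$
By concentration and Eq. (8), the $L^4$ norm of $\|x\|-\rho$ is at most $C+\ell$. Since $\theta\ell\le2$, every unit vector $v$ satisfies
$$\|\langle v,\xi\rangle\|_{L^4}\le C,\qquad\|\langle v,n\rangle\|_{L^4}\le C\ell,\qquad\|\langle v,x\rangle\|_{L^4}\le CM .$$

By Cauchy–Schwarz and Eq. (7),
$$\big\|\mathbb E[\nabla A_0]+h(u-\ell\mathbf e)\big\|=\|\mathbb E[k\xi]\|\le\frac C{\sqrt d}, \tag{10}$$
$$\begin{aligned}
\big|v^\top(\mathbb E[\nabla^2A_0]+hI)v\big|&\le C\,\mathbb E\,\frac{\sqrt d\,\langle v,x\rangle^2+d\,\langle v,n\rangle^2}{\|x\|^4}\\
&\le C\Big(\frac{M^2}{d^{3/2}}+\frac{\ell^2}d\Big)\le\frac C{\ell^2\sqrt d}.
\end{aligned}\tag{11}$$

**Step 4: the lower bound on $h$.** By the mean value theorem, $-\omega'\ge1/B$ at some point. Since $|\omega''|\le B$, there is an interval $[s_1,s_2]\subset[c,1-c]$ of length at least $c$ on which $-\omega'\ge c$. Choose $t_1,t_2$ with $F(t_i)=s_i$.

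The variable $f_0(x)$ has variance at most $5$ and mean between $\sqrt d/3$ and $3\sqrt d$. By Chebyshev's inequality, its quantiles $e^{t_1}$ and $e^{t_2}$ are within $C$ of its mean. Hence $t_2-t_1\le C/\sqrt d$. Moreover, $\|x\|f_0\le2f_0^2\le Cd$ whenever $\ln f_0\le t_2$. By Cauchy–Schwarz,
$$h\ge\frac cd\int_{t_1}^{t_2}F'(t)^2\,dt\ge\frac cd\cdot\frac{(s_2-s_1)^2}{t_2-t_1}\ge\frac c{\sqrt d}.$$

The errors in Eqs. (10) and (11) are thus at most $Ch$ and $Ch/\ell^2$. Since $\ell=\ln d$ is large, Eq. (9) follows. The last claim holds because $\|gg^\top\|/\sigma^2\le Ch^2\ell^2\le Ch/\ell^2$. ∎

### B.3 The Invariant Region

We divide time into epochs, as in lock-in arguments for stochastic approximation (Borkar, 2008). Consider a trajectory of the form
$$m_t=m_0+\alpha\sum_{s<t}g_s+X_t,\qquad\Sigma_t=\Sigma_0+\beta\sum_{s<t}H_s+\kappa Y_t, \tag{12}$$
where $(g_s,H_s,h_s)$ satisfy the conclusion of Lemma 2 whenever the state is in $\mathcal R_2$. In continuous time, sums are replaced by integrals.

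The *epoch* ends at the first time $N$ at which $\alpha\sum_{s<N}h_s\ge\tau_0$, or the state leaves $\mathcal R_2$, or $\sigma_N/\sigma_0\notin(1/2,2)$. The bounds on $h_s$ give
$$N\le C\sqrt d/\alpha,\qquad\tau:=\alpha\sum_{s<N}h_s\le2\tau_0 .$$

**Lemma 3.** *There is an absolute constant $\tau_0>0$ with the following property. Suppose that the initial state is in $\mathcal R_1$, $\sigma_0=1$, and $\|X_t\|,\|Y_t\|\le\tau_0^2$ for all $t\le N$. Then the state at time $N$ is in $\mathcal R_1$, $\tau\ge\tau_0$, and $1/2<\sigma_N\le1-\kappa\tau_0/4$.*

*Proof.* For $s<N$, Eq. (9) gives $\|g_s\|=O(h_s\ell)$ and $\|H_s\|=O(h_s)$. Thus, for $t\le N$,
$$m_t-m_0=O(\tau_0\ell),\qquad\Sigma_t-\Sigma_0=O(\kappa\tau_0).$$
Using $\|m_0\|=O(M)$ and $\kappa M=2\ell$, we obtain
$$\sigma_t=1+O(\kappa\tau_0),\qquad S_t=S_0+O(\kappa\tau_0),\qquad u_t=u_0+O(\tau_0\ell). \tag{13}$$
For small $\tau_0$, the state at time $N$ is therefore in $\mathcal R_2$, with $\sigma_N\in(1/2,2)$. The epoch must then end through its first condition, so $\tau\in[\tau_0,2\tau_0]$.

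Write $S=S_0$, $u=u_0$ and $\Delta=S-I$. Substituting Eqs. (9) and (13) into Eq. (12) gives
$$m_N=m_0-\tau S(u-\ell\mathbf e)+O(\tau^2\ell),\qquad\Sigma_N=S-\kappa\tau S^2+O(\kappa\tau^2).$$

*Scale.* Let $\chi:=\operatorname{tr}(S^2)/d$. Since $\operatorname{tr}\Delta=0$ and $\|\Delta\|<1/20$, we have $1\le\chi\le1+1/400$. Taking traces,
$$\sigma_N^2=1-\kappa\tau\chi+O(\kappa\tau^2).$$
This gives the bound on $\sigma_N$ for small $\tau_0$.

*Shape.* Dividing $\Sigma_N$ by $\sigma_N^2$,
$$S_N-I=(1-\kappa\tau)\Delta+\kappa\tau\big((\chi-1)S-\Delta^2\big)+O(\kappa\tau^2).$$
Hence, for small $\tau_0$,
$$\|S_N-I\|\le\frac1{20}-\kappa\tau\Big(\frac1{20}-\frac3{400}-O(\tau)\Big)<\frac1{20}.$$

*Offset.* We have $m_0=u-M\mathbf e$ and $1/\sigma_N=1+\kappa\tau\chi/2+O(\kappa\tau^2)$. Using $\kappa M=2\ell$ again,
$$u_N=\Big(I-\tau S+\frac{\kappa\tau\chi}2I\Big)u+\tau\ell\,(S-\chi I)\mathbf e+O(\tau^2\ell).$$
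Since $\kappa\le1$, the first matrix has norm at most $1-0.44\tau$. Also, $\|S-\chi I\|\le0.0525$. Hence, for small $\tau_0$,
$$\|u_N\|\le\frac\ell5-\tau\ell\big(0.088-0.0525-O(\tau)\big)<\frac\ell5 . \qquad∎$$

We fix this value of $\tau_0$ for the remainder of the paper.

*Proof of Theorem 2.* The properties of $f$ are given by Lemma 1. By Lemma 2, both Eq. (2) and Eq. (3) have the form of Eq. (12) with $X_t=0$ and $Y_t=0$.

The sets $\mathcal R_j$ and the bounds in Eq. (9) are invariant under a change of the unit of length. We may therefore normalize $\sigma$ to $1$ at the start of each epoch and apply Lemma 3 repeatedly. Every epoch starts in $\mathcal R_1$ and stays in $\mathcal R_2$.

For the flow, the vector field is continuous, each epoch stays in a compact set of states, and each lasts at least $c\sqrt d/\alpha$. Solutions thus extend to all times.

By time $t$, at least $\alpha t/(C\sqrt d)-1$ epochs are complete. Each multiplies $\sigma$ by at most $1-\kappa\tau_0/4$, and the incomplete epoch multiplies it by at most $2$. This proves Eq. (5). Finally, $\|m_t\|\le(M+\ell)\sigma_t\to0$. ∎

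## C Finite Population Proofs

We write $\|\cdot\|_{\psi_1}$ for the sub-exponential norm, and use three standard facts.

- **Bernstein's inequality.** If martingale differences $Z_s$ have conditional $\psi_1$-norm at most $b$, then
$$\Pr\Big[\max_{t\le n}\Big|\sum_{s<t}Z_s\Big|\ge y\Big]\le2\exp\Big(-c\min\Big\{\frac{y^2}{nb^2},\frac yb\Big\}\Big).$$
This follows from the moment generating function bound in Vershynin (2018, Section 2.7) and the maximal inequality for nonnegative supermartingales. In particular, an average of $\lambda$ independent centred variables of $\psi_1$-norm at most $b$ has $\psi_1$-norm $O(b/\sqrt\lambda)$.
- **Nets.** There is a set of at most $9^d$ unit vectors $v$ such that $\|X\|\le2\max_v|\langle v,X\rangle|$ for every vector $X$, and $\|Y\|\le2\max_v|v^\top Yv|$ for every symmetric matrix $Y$ (Vershynin, 2018, Chapter 4).
- **The Dvoretzky–Kiefer–Wolfowitz inequality.** The uniform distance $D$ between a distribution function and its empirical version from $\lambda$ samples satisfies $\Pr[D>y]\le2e^{-2\lambda y^2}$.

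**Lemma 4.** *Suppose Assumption 1 holds and $\|\Sigma\|\le5$. For every unit vector $v$, both $\langle v,\hat g-g\rangle$ and $v^\top(\hat H-H)v$ have $\psi_1$-norm at most $C/\sqrt\lambda$.*

*Proof.* Let $\phi(x)$ be either $\langle v,x-m\rangle$ or $\langle v,x-m\rangle^2-v^\top\Sigma v$. In both cases, $\|\phi(x)\|_{\psi_1}\le C$.

For the $j$-th unsorted sample, let $\phi_j$ be its value of $\phi$, $U_j$ its quantile under $f$, and $R_j$ its rank. The pairs $(U_j,\phi_j)$ are i.i.d., and $U_j$ is uniform. Moreover, $|R_j/\lambda-U_j|\le D\le1$, where $D$ is the uniform distance for $U_1,\dots,U_\lambda$.

Let $\bar w:[0,1]\to[0,1+B]$ be a $B$-Lipschitz function with $\bar w(i/\lambda)=\bar w_i$. Then
$$\Big|\sum_iw_i\phi(x^{(i)})-\frac1\lambda\sum_j\bar w(U_j)\phi_j\Big|\le\frac{BD}\lambda\sum_j|\phi_j|\le BD\,\mathbb E|\phi|+B\Big|\frac1\lambda\sum_j|\phi_j|-\mathbb E|\phi|\Big|.$$
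Both terms on the right have $\psi_1$-norm at most $C/\sqrt\lambda$. So does the centred version of the i.i.d. average $\frac1\lambda\sum_j\bar w(U_j)\phi_j$. Centring increases a $\psi_1$-norm by at most a constant factor, which proves the claim. ∎

*Proof of Theorem 3.* Consider the function $\omega$ in Eq. (6). Its first derivative is $\lambda-1$ times an average of first differences of the $\bar w_i$. Its second derivative is $(\lambda-1)(\lambda-2)$ times an average of second differences. Also, $\omega(0)-\omega(1)=\bar w_1-\bar w_\lambda$. By Assumption 1, $\omega$ is $B$-regular, so Lemma 2 applies.

Condition on the past at the start of an epoch whose initial state is in $\mathcal R_1$, and normalize its scale to $1$. Algorithm 1 has the form of Eq. (12), with the martingales
$$X_t=\alpha\sum_{s<t}(\hat g_s-g_s),\qquad Y_t=\alpha\sum_{s<t}(\hat H_s-H_s).$$
Stop them at the end of the epoch, $N\le C\sqrt d/\alpha$. Before that time, $\|\Sigma_s\|\le5$, so Lemma 4 applies.

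Let $c_0$ denote the constant in the step-size condition, so that $\alpha\le c_0\sqrt\lambda\,d^{-3/2}$. Apply Bernstein's inequality with $y=\tau_0^2/(2\alpha)$ to every vector in the net. The hypothesis of Lemma 3 fails with probability at most
$$4\cdot9^d\exp\Big(-c\min\Big\{\frac{\lambda}{\alpha\sqrt d},\frac{\sqrt\lambda}\alpha\Big\}\Big)\le4\cdot9^d\exp(-cd/c_0)\le e^{-d},$$
provided that $c_0$ is small enough.

Each epoch contains at least one iteration. Hence, for any $T$, with probability at least $1-(T+1)e^{-d}$, Lemma 3 applies to every epoch that begins by time $T$. On this event, all states up to time $T$ are in $\mathcal R_2$. Eq. (5) follows as in Theorem 2, and Lemma 1 gives $f(m_t)\ge0\ge f^*+1/d$.

By Lemma 1, a point drawn from a state in $\mathcal R_2$ has a negative value with probability at most $e^{-c_1d}$, for a constant $c_1\in(0,1]$. A union bound over the first $T$ evaluated points gives a total failure probability of at most
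$$(T+1)e^{-d}+Te^{-c_1d}.$$
Taking $T=\lfloor e^{c_1d/2}\rfloor$, and choosing the constant in the theorem small enough, completes the proof. ∎
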